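# A short proof of the density of erasure recovery matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we give a short proof of a theorem of Han, Larson, Scholze and Sun. If a finite frame remains a frame after any $m$ erasures, then its $m$-erasure recovery matrices with $m$ rows are open and dense among the $m$-row matrices that annihilate the range of its analysis operator. We choose the rows one at a time, so that each row only has to avoid finitely many proper subspaces. Density then follows from the rank–nullity theorem, without determinants, polynomials, or an extension or duality lemma. The criterion for the existence of a matrix that protects the encoder follows. Under the same hypothesis on the frame, the argument also gives a random construction and the density of totally nonsingular recovery matrices. Finally, under the Restricted Isometry Property, we sharpen the same authors' bound on the amplification of sparse noise.

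*MSC:* primary 42C15; secondary 15A03, 94B05

*Keywords:* Frames, Erasures, Erasure recovery matrices, Full spark, Common complements

## 1. Introduction

A frame encodes a signal by more coefficients than are needed to determine it. The coefficients therefore satisfy linear relations, and a receiver who knows enough of these relations can restore coefficients that were lost in transmission. Han and Sun [6] organized such relations into an *erasure recovery matrix*. Like the bridging method of Larson and Scholze [7], this repairs $L$ erasures at known locations by an $L\times L$ matrix inversion.

Han, Larson, Scholze and Sun [4] observed that a receiver who holds all of the relations, together with a decoding frame, can compute the encoding frame. This raises the question of whether a proper subspace of the relations suffices for erasure recovery. Their main theorem [4, Theorems 4.2 and 4.5] gives the answer. If a frame of $N$ vectors in dimension $n$ survives any $m$ erasures, then an open and dense set of choices of $m$ relations repairs every pattern of $m$ erasures, and these relations span a proper subspace exactly when $n<N-m$.

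The proof in [4] builds an auxiliary matrix for each erasure set by means of an extension lemma, and then studies a determinant along a line through that matrix. Another proof can be assembled from the duality between spanning and independence [2] and the generic truncation of a linear matroid (cf. [8,10]). It also rests on the zero sets of determinants. The existence statement has an older counterpart in coding theory: after a finite field extension, every linear code lies in an MDS code with the same minimum distance (Pellikaan [12]; cf. [9]). Recently, Han, Mondal, Liu and Nour [5, Theorem 3.8] showed that the recovery matrix can be taken to be totally nonsingular. They start from the existence of a full spark one and add a further polynomial argument.

Our aim is to show that a dimension count is enough. The relations that do not involve a given set of $m$ indices form a subspace of codimension $m$, and the rows of a recovery matrix must span a common complement of these subspaces. Building a common complement one vector at a time is a classical device (cf. [11,13]), and optimal codes have been viewed as common complements before [3]. Our contribution is the observation that this device, applied in the space of relations of the frame, proves existence and density together in a few lines. We give the argument in full.

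Sections 2 and 3 contain the definitions. In Section 4 we prove the main theorem and compare the proof with the earlier ones. Section 5 gives two further uses of the argument. Section 6, which is independent of Sections 4 and 5, treats the noise estimate of [4].

## 2. Frames and erasures

We write $\mathcal H_n$ for $\mathbb R^n$ or $\mathbb C^n$, with the same scalar field throughout. We assume that $n\ge 1$ and $1\le m\le N$. For $\Lambda\subset\{1,\dots,N\}$, the submatrix of $A$ with columns indexed by $\Lambda$ is $A_\Lambda$, and $A_{J,\Lambda}$ consists of the rows of $A_\Lambda$ indexed by $J$. The restriction of a vector $c$ to $\Lambda$ is $c_\Lambda$.

We identify a sequence $\{g_j\}_{j=1}^N$ in $\mathcal H_n$ with the $n\times N$ matrix $G=[g_1,\dots,g_N]$. It is a *frame* if $G$ has rank $n$. Its *analysis operator*

$$\Theta f=G^*f=(\langle f,g_j\rangle)_{j=1}^N$$

is then injective. A frame $F$ is *dual* to $G$ if $FG^*=I_n$. It has *upper frame bound* $B$ if $\|F\|^2\le B$, and it is *Parseval* if $FF^*=I_n$.

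A frame $G$ satisfies the *minimal redundancy condition for $m$ erasures* if $G_{\Lambda^c}$ has rank $n$ whenever $|\Lambda|=m$. The same then holds whenever $|\Lambda|\le m$, and necessarily $m\le N-n$.

The *spark* of a matrix is the least cardinality of a linearly dependent set of its columns (cf. [1]). For $m<N$, an $m\times N$ matrix $M$ has spark $m+1$, or *full spark*, exactly when $M_\Lambda$ is invertible for every $\Lambda$ with $|\Lambda|=m$.

## 3. Erasure recovery matrices

The following notions come from [4,6].

**Definition 3.1.** An *$m$-erasure recovery matrix* for a frame $G$ is a $k\times N$ matrix $M$ of spark $m+1$ with $M\Theta=0$. It is *encoding frame protected* if the inclusion $\Theta(\mathcal H_n)\subset\ker M$ is proper.

**Remark 3.2.** If $c=\Theta f$, then $M_\Lambda c_\Lambda=-M_{\Lambda^c}c_{\Lambda^c}$. Whenever $M_\Lambda$ is injective, and in particular when $|\Lambda|\le m$, the coefficients erased on $\Lambda$ are therefore given by

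$$c_\Lambda=\Delta c_{\Lambda^c},\qquad\text{where}\quad \Delta=-(M_\Lambda^*M_\Lambda)^{-1}M_\Lambda^*M_{\Lambda^c}. \tag{1}$$

Let $\mathcal M_G$ be the space of all $m\times N$ matrices $M$ with $M\Theta=0$. In the language of [4], the columns of such a matrix form a sequence in $\mathcal H_m$ that is strongly disjoint from $G$. Let $\tilde{\mathcal M}_G$ be the set of matrices in $\mathcal M_G$ with spark $m+1$.

## 4. Existence and density of erasure recovery matrices

We start with the easy necessary conditions. They are proved as in [4], and are needed only for Theorem 4.4.

**Lemma 4.1.** *Let $M$ be an $m$-erasure recovery matrix, with any number of rows, for a frame $G$. Then $G$ satisfies the minimal redundancy condition for $m$ erasures, and $\dim\ker M\le N-m$.*

**Proof.** Any $m$ columns of $M$ are independent, so $\dim\ker M\le N-m$. Suppose that $|\Lambda|=m$ and $f\perp g_j$ for all $j\notin\Lambda$. Then $\Theta f$ is supported in $\Lambda$ and lies in $\ker M$. Hence $\Theta f=0$, and so $f=0$. □

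The main theorem is the following.

**Theorem 4.2** ([4, Theorem 4.2])**.** *If a frame $G=\{g_j\}_{j=1}^N$ for $\mathcal H_n$ satisfies the minimal redundancy condition for $m$ erasures, then $\tilde{\mathcal M}_G$ is an open and dense subset of $\mathcal M_G$.*

Singularity of $M_\Lambda$ is an equation of degree $m$ in the entries of $M$. However, dependence of one row on the rows already chosen is a linear condition on that row. For this reason, one elementary fact about subspaces is all that we need.

**Lemma 4.3.** *In a finite dimensional Hilbert space, finitely many proper subspaces cannot cover a nonempty open set.*

**Proof.** A proper subspace is closed, and it contains no ball, since a ball spans the whole space. Deleting it from a nonempty open set therefore leaves a nonempty open set. Delete the subspaces one after another. □

**Proof of Theorem 4.2.** Let $W=\ker G$ and write $M^*=[w_1,\dots,w_m]$. Since $(M\Theta)^*=GM^*$, we have $M\in\mathcal M_G$ exactly when every $w_i$ lies in $W$. For $|\Lambda|=m$, let

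$$V_\Lambda=\{w\in W: w_\Lambda=0\},$$

which is a copy of $\ker G_{\Lambda^c}$. Both $G$ and $G_{\Lambda^c}$ have rank $n$, so

$$\dim W=N-n,\qquad \dim V_\Lambda=N-n-|\Lambda|. \tag{2}$$

Let $U_1,\dots,U_m$ be arbitrary open balls in $W$. For $i=1,\dots,m$ in turn, choose $w_i\in U_i$ such that

$$w_i\notin V_\Lambda+\operatorname{span}\{w_1,\dots,w_{i-1}\}\qquad\text{whenever } |\Lambda|=m. \tag{3}$$

Lemma 4.3 permits this choice, because (2) and $i-1<m$ make these subspaces proper in $W$. By (3), no vector $w_i-\sum_{\ell<i}a_\ell w_\ell$ vanishes on $\Lambda$. Thus the restrictions of $w_1,\dots,w_m$ to $\Lambda$ are linearly independent, which says that $M_\Lambda$ is invertible. Hence $M\in\tilde{\mathcal M}_G$. As the balls were arbitrary, $\tilde{\mathcal M}_G$ is dense.

It is open because the finitely many invertible matrices $M_\Lambda$ stay invertible under a small change of $M$. □

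The criterion for encoder protection now follows by comparing dimensions.

**Theorem 4.4** ([4, Theorem 4.5])**.** *A frame $G=\{g_j\}_{j=1}^N$ for $\mathcal H_n$ has an encoding frame protected $m$-erasure recovery matrix precisely when $n<N-m$ and $G$ satisfies the minimal redundancy condition for $m$ erasures. In that case every matrix in the open and dense set $\tilde{\mathcal M}_G$ is encoding frame protected.*

**Proof.** Since $\dim\Theta(\mathcal H_n)=n$, a recovery matrix $M$ is protected exactly when $n<\dim\ker M$. Necessity therefore follows from Lemma 4.1. Conversely, under the two conditions $\tilde{\mathcal M}_G$ is nonempty by Theorem 4.2, and each of its members has a kernel of dimension $N-m>n$. □

**Remark 4.5.** We compare this proof with the other available routes.

(1) The proof in [4] extends a basis of $\mathcal H_m$ indexed by $\Lambda$ to a sequence strongly disjoint from $G$, which shows that $\det M_\Lambda$ does not vanish identically on $\mathcal M_G$. It then restricts this determinant to a line, avoids the roots of the resulting polynomial, and intersects the sets obtained for the different $\Lambda$. Above, the count (2) replaces the extension, and the polynomial step disappears. Only the finite intersection remains, as the last sentence of the proof of Lemma 4.3.

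(2) The truncation argument takes a matrix $H$ with $\ker H=\Theta(\mathcal H_n)$ and has four steps. One proves that any $m$ columns of $H$ are independent, and that every $M\in\mathcal M_G$ has the form $XH$. One then shows that $\det(XH_\Lambda)$ is a nonzero polynomial in $X$, and that the zero set of a nonzero polynomial in several variables is nowhere dense. This is also short, but the proof above needs none of these steps. Its only ingredients for density are rank–nullity and Lemma 4.3.

(3) A greedy argument familiar in coding theory enlarges $\Theta(\mathcal H_n)$ one vector at a time, avoiding finitely many subspaces so as never to acquire a nonzero vector with at most $m$ nonzero entries. This is the closest relative of our proof. It constructs the kernel of a recovery matrix, so it gives existence, and a further argument is needed for density in $\mathcal M_G$. Choosing the rows inside prescribed balls gives density directly.

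## 5. Constructions for a prescribed frame

The algorithms in [4] first draw $M$ and then build a frame to fit it. Condition (3) shows that a random choice also succeeds when the frame is given in advance. The resulting procedure is the randomized truncation of [10] (cf. [8]), written for frames.

**Construction Algorithm.**

**Step 1.** *Compute the orthogonal projection $P=I_N-G^*(GG^*)^{-1}G$ onto $W=\ker G$.*

**Step 2.** *Draw independent standard Gaussian vectors $x_1,\dots,x_m$ in $\mathcal H_N$.*

**Step 3.** *Let $M=[Px_1,\dots,Px_m]^*$.*

**Proposition 5.1.** *If the frame $G$ satisfies the minimal redundancy condition for $m$ erasures, then the algorithm gives $M\in\tilde{\mathcal M}_G$ with probability one.*

**Proof.** Put $w_i=Px_i$ and condition on $x_1,\dots,x_{i-1}$. Each subspace in (3) is proper in $W$, so its preimage under $P$ is a proper subspace of $\mathcal H_N$ and has Gaussian measure zero. Hence (3) holds almost surely for every $i$. □

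A matrix is *totally nonsingular* if all of its square submatrices are invertible. With such a recovery matrix, any $L\le m$ rows repair any $L$ erasures. Its existence is [5, Theorem 3.8], up to complex conjugation of the entries. We obtain existence and density by lengthening the list of subspaces in (3).

**Proposition 5.2.** *If the frame $G$ satisfies the minimal redundancy condition for $m$ erasures, then the totally nonsingular matrices in $\mathcal M_G$ form an open and dense subset of $\mathcal M_G$.*

**Proof.** The definition of $V_\Lambda$ and the count (2) apply whenever $|\Lambda|\le m$. We can therefore choose $w_i\in U_i$ outside all of the proper subspaces

$$V_\Lambda+\operatorname{span}\{w_\ell:\ell\in I\},\qquad I\subset\{1,\dots,i-1\},\quad |I|<|\Lambda|\le m.$$

Let $J\subset\{1,\dots,m\}$ and $|\Lambda|=|J|$. Taking $I=\{\ell\in J:\ell<i\}$ for each $i\in J$ shows that no row of $M_{J,\Lambda}$ is a combination of the preceding rows. Thus $M_{J,\Lambda}$ is invertible. This proves density, and openness follows as before. □

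## 6. Noise amplification

The noise estimate of [4] also has a brief proof, which gives a smaller constant. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. A matrix $M$ has the *Restricted Isometry Property* of order $s$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2\qquad\text{for all $s$-sparse } x. \tag{4}$$

Suppose that the coefficients $c=\Theta f$ are erased on $\Lambda$ and arrive as $c_{\Lambda^c}+\epsilon$ on $\Lambda^c$. The receiver fills the erased positions with $\Delta(c_{\Lambda^c}+\epsilon)$, as in (1), and applies a dual frame $F$ to obtain $\tilde f$.

**Proposition 6.1.** *Assume that $M\Theta=0$, that $M$ satisfies (4), and that $F$ is a dual frame to $G$ with upper frame bound $B$. If $|\Lambda|\le s$ and $\epsilon$ is $s$-sparse, then*

$$\|f-\tilde f\|\le\sqrt{\frac{2B}{1-\delta}}\;\|\epsilon\|.$$

**Proof.** By (4), $M_\Lambda$ is injective, so (1) applies. The vector $-M_\Lambda\Delta\epsilon$ is the orthogonal projection of $M_{\Lambda^c}\epsilon$ onto the range of $M_\Lambda$. Hence

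$$(1-\delta)\|\Delta\epsilon\|^2\le\|M_\Lambda\Delta\epsilon\|^2\le\|M_{\Lambda^c}\epsilon\|^2\le(1+\delta)\|\epsilon\|^2.$$

Now $\tilde f-f=Fe$, where $e_\Lambda=\Delta\epsilon$ and $e_{\Lambda^c}=\epsilon$. Therefore

$$\|\tilde f-f\|^2\le B\left(\|\Delta\epsilon\|^2+\|\epsilon\|^2\right)\le\frac{2B}{1-\delta}\|\epsilon\|^2.\qquad\square$$

**Remark 6.2.** In [4, Theorem 6.5] the dual frame is Parseval, and the error is estimated on the event that a normalized Gaussian matrix satisfies (4). Proposition 6.1 applies on the same event with $B=1$. The factor $2/(1-\delta)$ in that theorem can thus be replaced by its square root.

## 7. Concluding remarks

The minimal redundancy condition enters the proof of Theorem 4.2 only through (2): requiring a relation to vanish at $m$ given indices lowers the dimension of the space of relations by exactly $m$. Condition (3) is also necessary for full spark, so every matrix in $\tilde{\mathcal M}_G$ arises from the row-by-row procedure, and no admissible choice of a row ever has to be revised. Checking (3) directly involves $\binom Nm$ subspaces, so the proof does not give an efficient deterministic algorithm. Proposition 5.1 shows that, in exact arithmetic, the check can be omitted when the rows are drawn at random.

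## References

[1] B. Alexeev, J. Cahill, D.G. Mixon, Full spark frames, J. Fourier Anal. Appl. 18 (6) (2012) 1167–1194.

[2] B. Bodmann, P. Casazza, V. Paulsen, D. Speegle, Spanning and independence properties of frame partitions, Proc. Amer. Math. Soc. 140 (2012) 2193–2207.

[3] A. Gruica, A. Ravagnani, Common complements of linear subspaces and the sparseness of MRD codes, arXiv:2011.02993, 2020.

[4] D. Han, D. Larson, S. Scholze, W. Sun, Erasure recovery matrices for encoder protection, Appl. Comput. Harmon. Anal. (2018), https://doi.org/10.1016/j.acha.2018.09.004.

[5] D. Han, S. Mondal, K. Liu, O. Nour, Vanishing moment dilations and applications to balanced and graph frames, arXiv:2610.11043, 2026.

[6] D. Han, W. Sun, Reconstruction of signals from frame coefficients with erasures at unknown locations, IEEE Trans. Inform. Theory 60 (7) (2014) 4013–4025.

[7] D. Larson, S. Scholze, Signal reconstruction from frame and sampling erasures, J. Fourier Anal. Appl. 21 (5) (2015) 1146–1167.

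[8] D. Lokshtanov, P. Misra, F. Panolan, S. Saurabh, Deterministic truncation of linear matroids, arXiv:1404.4506, 2014.

[9] I. Márquez-Corbella, R. Pellikaan, A characterization of MDS codes that have an error correcting pair, Finite Fields Appl. 40 (2016) 224–245.

[10] D. Marx, A parameterized view on matroid optimization problems, Theoret. Comput. Sci. 410 (2009) 4471–4479.

[11] F. Noethen, Well-separating common complements of a sequence of subspaces of the same codimension in a Hilbert space are generic, arXiv:1906.08514, 2019.

[12] R. Pellikaan, On the existence of error-correcting pairs, J. Statist. Plann. Inference 51 (1996) 229–242.

[13] A.R. Todd, Covers by linear subspaces, Math. Mag. 63 (1990) 339–342.
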